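# The Sample Size Required to Evaluate Individualized Treatment Rules under Many Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individualized treatment rules (ITRs) are often used to distribute people among many programs, each with a limited number of places. For a binary treatment, Imai and Li showed how a randomized experiment can evaluate a budget-constrained ITR without modeling assumptions. We ask how large the sample must be when each of $K$ treatments has its own budget. An unconstrained rule can be evaluated to accuracy $\epsilon$ with on the order of $K/\epsilon^2$ units. We show that budgets raise the worst-case requirement to $K^3/\epsilon^2$, up to a factor of $\log K$. The lower bound applies to every estimator and every design, even if all potential outcomes are observed. More generally, if the rule will be administered to cohorts of $N$ people, the required sample size is of order $\min(N,K^2)/\epsilon^2+\min(N,K^3/\epsilon^2)$. The first term is exact up to constants, and the second up to $\log K$. A simple design-based estimator attains this bound. Only on the order of $K/\epsilon^2$ of the sampled units need to be randomized, and covariates suffice for the others.

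**Key Words:** capacity constraints, causal inference, minimax lower bounds, optimal assignment, policy evaluation

## 1 Introduction

Many policy makers use machine learning to decide which of several scarce treatments each person receives. For example, resettlement agencies predict the employment of each refugee at each location, and then maximize total predicted employment subject to the capacity of every location (Bansak et al., 2018). Similar problems arise in assigning students to schools or job seekers to training programs. Since the predictions may be wrong, such an individualized treatment rule (ITR) should be evaluated in a way that does not rely on them.

Imai and Li (2023) provide such an evaluation for a binary treatment. Their population average prescriptive effect (PAPE) compares an ITR with a lottery that has the same budget. Their estimator imposes the budget on the experimental sample, and they bound the resulting bias. With two treatments, the budget changes the required sample size by at most a constant factor. We ask whether this remains true when each of $K$ treatments has its own budget.

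To our knowledge, the literature does not answer this question. Li and Imai (2024), Boehmer et al. (2024), and Yadlowsky et al. (2025) consider binary treatments. Sverdrup et al. (2023) allow several treatments that share one budget. Munro (2025) and Sadhu, Goldfeld and Kato (2023) obtain limit theorems for allocations with several capacities, holding their number fixed. The closest finite-sample analysis is that of Hsu et al. (2016), who prove uniform convergence of demand and welfare over prices. There, however, welfare is the objective being maximized, and capacities hold only approximately in a new sample. In our problem, capacities are enforced, and the outcome may differ from the score that is maximized.

We show that the binary case is a poor guide. We first extend the estimator of Imai and Li to $K$ budgets and to cohorts of any size $N$, and bound its bias and variance (Section 2.2). Our main result is that no other procedure does substantially better (Section 2.3). Table 1 summarizes the answer. For comparison, inverse probability weighting evaluates an unconstrained rule with on the order of $K/\epsilon^2$ units.

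| Cohort size | Required sample size | Determined up to |
|---|---|---|
| $K\le N\le K^2$ | $N/\epsilon^2$ | a constant |
| $K^2\le N\le K^2/\epsilon^2$ | $K^2/\epsilon^2$ | a constant |
| $K^2/\epsilon^2\le N\le K^3/\epsilon^2$ | $N$ | a factor of $\log K$ |
| $K^3/\epsilon^2\le N\le\infty$ | $K^3/\epsilon^2$ | a factor of $\log K$ |

Table 1: The Worst-case Sample Size for Estimating the PAPE to Accuracy $\epsilon$.

The upper bound rests on a standard decomposition of flows into paths, whose counterpart in optimal transport is the stability inequality of Bansil and Kitagawa (2022). The lower bound uses the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The new ingredient is an allocation rule that adds up many undetectable changes in the population and multiplies their sum by order $K$.

We then describe two circumstances in which a smaller experiment suffices (Section 2.4). We also show that the smallest cohort, $N=K$, corresponds to the analogue of the area under the prescriptive effect curve (Section 2.5). Section 3 concludes.

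## 2 The Proposed Methodology

In this section, we define the PAPE under many budget constraints, propose an estimator, and determine the sample size that any estimator requires.

### 2.1 The Setup and Assumptions

There are $K\ge2$ treatments, one of which may be a control condition. A fixed scoring rule maps the covariates of unit $i$ to a vector $\mathbf S_i=(S_{i1},\dots,S_{iK})$. We assume no relation between scores and outcomes. We sample $n$ units, of which $n_e\le n$ take part in the experiment, where $n_e$ is a positive multiple of $K$. Unless stated otherwise, $n_e=n$.

**Assumption 1 (No Interference and Bounded Outcomes)** *Unit $i$ has potential outcomes $Y_i(1),\dots,Y_i(K)\in[0,1]$, which are unaffected by the treatments of other units.*

**Assumption 2 (Random Sampling)** *The vectors $(\mathbf S_i,Y_i(1),\dots,Y_i(K))$ are independent draws from a population $\mathcal P$.*

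**Assumption 3 (Complete Randomization)** *The treatment vector $(T_1,\dots,T_n)$ is independent of the units. It is uniform among the vectors that give each treatment to $n_e/K$ units and set $T_i=0$ for the others. We observe every $\mathbf S_i$, and we observe $Y_i=Y_i(T_i)$ when $T_i\neq0$.*

**Assumption 4 (No Ties)** *For $a\ne b$, the difference $S_{ia}-S_{ib}$ has a continuous distribution.*

Assumption 4 can be enforced by adding a small amount of noise to the scores.

Consider $m$ units and nonnegative integer quotas $\mathbf k=(k_1,\dots,k_K)$ that sum to $m$. The ITR chooses the assignment $\sigma_{\mathbf k}$ that maximizes $\sum_iS_{i,\sigma(i)}$ among those giving treatment $a$ to exactly $k_a$ units. We call it the *optimal assignment*, where optimality refers only to the scores. By Assumption 4, distinct assignments almost surely have distinct total scores, so $\sigma_{\mathbf k}$ is unique.

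A budget is a probability vector $\mathbf p$ with positive entries. Suppose that the rule is administered to a cohort of $N$ independent units from $\mathcal P$, where $N\mathbf p$ has integer entries. Its value and its PAPE are
$$
V_N(\mathbf p)=\mathbb E\Big\{\frac1N\sum_{i=1}^NY_i(\sigma_{N\mathbf p}(i))\Big\},\qquad
\tau_N(\mathbf p)=V_N(\mathbf p)-\sum_{a=1}^Kp_a\,\mathbb E\{Y_i(a)\}.
$$
The subtracted term is the value of a lottery with the same budget.

When the rule is administered to the whole population, it takes the form $f_{\mathbf p}(\mathbf S_i)=\arg\max_a(S_{ia}-\lambda_a)$, with prices $\boldsymbol\lambda$ chosen so that $\Pr(f_{\mathbf p}(\mathbf S_i)=a)=p_a$. Appendix A.1 recalls why this rule is well defined. We set $V_\infty(\mathbf p)=\mathbb E\{Y_i(f_{\mathbf p}(\mathbf S_i))\}$ and define $\tau_\infty(\mathbf p)$ accordingly. For $K=2$, $\tau_\infty(\mathbf p)$ is the PAPE of Imai and Li under a binding budget constraint.

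### 2.2 Evaluation with Many Budget Constraints

Let $m=\min(N,n)$ and $G=\lfloor n/m\rfloor$. Round each entry of $m\mathbf p$ up or down to obtain quotas $\mathbf k$ that sum to $m$. No rounding is needed when $m=N$. Divide the first $Gm$ units into $G$ consecutive groups of size $m$, and let $\hat\sigma$ be the optimal assignment with quotas $\mathbf k$ within each group. Our estimator is
$$
\hat\tau=\frac{Kn}{n_eGm}\sum_{i\le Gm:\;T_i\ne0}Y_i\,\big(\mathbf 1\{T_i=\hat\sigma(i)\}-p_{T_i}\big).\tag{1}
$$
For $K=2$, $N=\infty$, and $n_e=n$, with the treated quota rounded down, this is the estimator of Imai and Li.

We call the scores *$\eta$-accurate* if, almost surely, $\mathbf S_i\in[0,1]^K$ and $|\mathbb E(Y_i(a)\mid\mathbf S_i)-S_{ia}|\le\eta$ for all $a$. We do not require this property, but the estimator benefits when it holds.

**Theorem 1 (Bias and Variance with Many Budget Constraints)** *Let $\Lambda=K$. Under Assumptions 1–4, $\hat\tau$ is unbiased for $\tau_N(\mathbf p)$ if $N\le n$. For every $N\le\infty$,*
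$$
|\mathbb E(\hat\tau)-\tau_N(\mathbf p)|\le\Lambda\sqrt{\frac Kn},\qquad
\mathbb V(\hat\tau)\le\frac{9K}{n_e}+\frac{4\min(N,\Lambda^2)}{n}.
$$
*If the scores are $\eta$-accurate, these bounds also hold with $\Lambda=1+2\eta K$.*

Appendix A.1 contains the proof. The bias bound $K^{3/2}/\sqrt n$ is the product of two effects.

First, sampling leaves each treatment with too many or too few candidates, by a share of about $1/\sqrt{Kn}$ when budgets are equal. These errors need not cancel. A surplus pushes particular units out of a treatment, whereas a shortage may be filled by unrelated units. The errors can therefore add up to $\sqrt{K/n}$.

Second, a displaced unit can displace another in turn, through a chain of up to $K-1$ units.

Both effects can occur in the same population.

**Proposition 1 (Sharpness of the Bias Bound)** *There are absolute constants $c,K_0>0$ with the following property. If $K\ge K_0$, $n\ge K^3$, $N=\infty$, and $\mathbf p=(1/K,\dots,1/K)$, then some population satisfying the assumptions has $\mathbb E(\hat\tau)-\tau_\infty(\mathbf p)\ge cK^{3/2}/\sqrt n$.*

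Appendix A.2 contains the proof. By Theorem 1, the standard deviation of $\hat\tau$ is at most $3K/\sqrt n$. The bias can thus exceed it by a factor of order $\sqrt K$. In such a population, Chebyshev's inequality shows that the usual 95% interval has coverage $O(1/K)$, even if it uses the exact variance.

### 2.3 The Required Sample Size

One might hope to avoid this cost by correcting the bias or changing the design. Our main result shows that little can be gained. Call an estimator $\tilde\tau$ *$\epsilon$-precise* if $\Pr(|\tilde\tau-\tau_N(\mathbf p)|\le\epsilon)\ge3/4$ for every population satisfying the assumptions.

**Theorem 2 (Sample Size Required to Estimate the PAPE)** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for all $K\ge2$, $N\in\{K,2K,3K,\dots\}\cup\{\infty\}$, and $0<\epsilon\le\epsilon_0$.*

*(a) For every budget $\mathbf p$, the estimator in equation (1) is $\epsilon$-precise whenever*
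$$
n\ \ge\ 56\left\{\frac{\min(N,K^2)}{\epsilon^2}+\min\Big(N,\frac{K^3}{\epsilon^2}\Big)\right\}.
$$

*(b) Let $\mathbf p=(1/K,\dots,1/K)$. Consider any estimator, possibly randomized, that uses the scores and all $K$ potential outcomes of $n$ sampled units. If it is $\epsilon$-precise, then*
$$
n\ \ge\ c\left\{\frac{\min(N,K^2)}{\epsilon^2}+\frac1{\log K}\min\Big(N,\frac{K^3}{\epsilon^2}\Big)\right\}.
$$

Appendix A.3 contains the proof. When $N\le K^2/\epsilon^2$, the first term dominates and the two bounds agree up to a constant. Between $K^2/\epsilon^2$ and $K^3/\epsilon^2$, the sample must be as large as the cohort itself, up to a factor of order $\log K$.

The data from any experiment on $n$ sampled units can be simulated from their scores and potential outcomes. Hence, part (b) covers stratified and adaptive designs. It also covers the *ex-ante* design discussed by Imai and Li, in which the rule is actually administered. In the worst case, none of these improves on complete randomization by more than a factor of order $\log K$.

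The rules used in the proof are of familiar kinds. The first sorts units by a single index. The second lets the treatments choose in turn, each according to its own priority list.

### 2.4 When a Smaller Experiment Suffices

The experimental sample size $n_e$ enters Theorem 1 only through the term $9K/n_e$. It therefore suffices to randomize on the order of $K/\epsilon^2$ units, provided that scores are available for a sample of the size given in Theorem 2(a). Under many budget constraints, administrative records with no outcomes can replace most of the experiment.

Accurate scores also help, but they must be very accurate. Let $N=\infty$, and suppose the scores are known to be $\eta$-accurate, with $\eta\le1$. By Theorem 1, on the order of $(K+\eta^2K^3)/\epsilon^2$ units suffice.

Conversely, the populations in the proof of Theorem 2(b) have scores and outcomes in $[0,1]$. Multiplying both by $\eta$ makes the scores $\eta$-accurate, leaves the assignments unchanged, and multiplies the PAPE by $\eta$. Thus, $c\eta^2K^3/(\epsilon^2\log K)$ units are necessary when $\epsilon\le\epsilon_0\eta$. Up to a factor of $\sqrt{\log K}$, the budgets become costless only when the prediction error is of order $1/K$.

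### 2.5 Volume under the Prescriptive Effect Surface

Imai and Li summarize performance across budgets by the area under the prescriptive effect curve. The analogue for $K$ treatments is the volume $\Gamma=\mathbb E\{\tau_\infty(\mathbf D)\}$, where $\mathbf D$ is uniform on the simplex. For $K=2$, this is their area when no minimum score is imposed. Feng et al. (2026) study related volumes in optimal allocation problems.

Xu (2026) expresses the expected optimal objective of a random matching problem as an average over $\mathbf D$. Differentiating that identity places the volume in the first row of Table 1.

**Corollary 1 (Estimation of the Volume)** *Suppose Assumptions 1–4 hold and the scores are integrable. Then $\Gamma=\tau_K(1/K,\dots,1/K)$. The estimator in equation (1) with $N=K$ is unbiased for $\Gamma$ and has variance at most $13K/n$. The sample size required to estimate $\Gamma$ to accuracy $\epsilon\le\epsilon_0$ is of order $K/\epsilon^2$.*

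Appendix A.4 contains the proof. A single point of the prescriptive effect surface can therefore require about $K^2$ times as many units as the volume under the entire surface.

## 3 Concluding Remarks

A randomized experiment can evaluate an ITR under many budget constraints without modeling assumptions, but the required sample size grows almost cubically in the number of treatments. The difficulty lies in learning how the constraints will act on the population, which is why covariate data can relieve it.

We have not closed the factor of $\log K$ in the last two rows of Table 1. Proposition 1 shows that any improvement of the upper bound for $N=\infty$ requires a different estimator. In addition, the lower bounds concern the worst case and their constants are not optimized. They show what can be guaranteed without assumptions, and a particular application may be much easier.

## A Supplementary Appendix

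### A.1 Proof of Theorem 1

We first recall why $f_{\mathbf p}$ is well defined. The function
$$
\boldsymbol\lambda\mapsto\mathbb E\{\max_a(S_{ia}-\lambda_a)-\max_aS_{ia}\}+\mathbf p^\top\boldsymbol\lambda
$$
is finite, convex, and invariant to adding a constant to all prices. Its slope at infinity in a nonconstant direction $\mathbf v$ is $\mathbf p^\top\mathbf v-\min_av_a>0$, so it has a minimizer. By Assumption 4, it is differentiable, and the first-order condition says that the treatment shares equal $\mathbf p$.

To see uniqueness, let prices $\boldsymbol\lambda$ and $\boldsymbol\lambda'$ give rules $f$ and $f'$ with the same shares. Then $(\lambda'_f-\lambda_f)-(\lambda'_{f'}-\lambda_{f'})$ has mean zero, and it is almost surely positive wherever $f\ne f'$. Hence $f=f'$ almost surely.

We repeatedly use the fact that an optimal assignment, restricted to a subset of the units, is optimal for the quotas it induces on that subset.

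**Lemma 1 (Chains of Displacement)** *Let $\sigma_{\mathbf k}$ and $\sigma_{\mathbf k'}$ be optimal assignments of the same units, and let $d=\|\mathbf k-\mathbf k'\|_1/2$. Almost surely, they differ on at most $(K-1)d$ units.*

**Proof** For each unit on which they differ, draw an arc from treatment $\sigma_{\mathbf k}(i)$ to treatment $\sigma_{\mathbf k'}(i)$. Suppose there is a directed cycle. Exchanging the two assignments on the units of this cycle preserves both sets of quotas and changes the two total scores by opposite nonzero amounts. This contradicts the optimality of one of them, so the graph is acyclic.

The out-degree minus the in-degree at $a$ equals $k_a-k_a'$. A maximal path starts where this excess is positive and ends where it is negative. Removing the path lowers the total positive excess by one. The graph is therefore a union of $d$ paths, each with at most $K-1$ arcs. $\square$

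Write $\mu_{ia}=\mathbb E(Y_i(a)\mid\mathbf S_i)$ and $H(\mathbf k)=\sum_i\mu_{i,\sigma_{\mathbf k}(i)}$. Assignments depend only on scores, so $\mathbb E\{H(\mathbf k)\}$ is the expected total outcome.

**Lemma 2 (Stability)** *Almost surely, $|H(\mathbf k)-H(\mathbf k')|\le\Lambda\|\mathbf k-\mathbf k'\|_1/2$, and replacing one unit by an independent copy changes $H(\mathbf k)$ by at most $\Lambda$.*

**Proof** By Lemma 1, changing the quotas affects at most $Kd$ terms of $H$. When one unit is replaced, the two assignments induce quotas on the common units that differ with $d\le1$. At most $K$ terms are then affected, including that of the replaced unit. This proves both claims for $\Lambda=K$.

For $\eta$-accurate scores, write $H$ as the optimal total score plus a sum of errors in $[-\eta,\eta]$. The optimal total score changes by at most $d$ in the first case, since reassigning $d$ units meets the new quotas. It changes by at most one in the second case. The sum of errors changes by at most $2\eta Kd$ and $2\eta K$, respectively. $\square$

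**Lemma 3 (Comparison of Cohort Sizes)** *Let $K\le m<N\le\infty$, and let $\mathbf k$ be a rounding of $m\mathbf p$. For a sample of $m$ units,*
$$
\big|\mathbb E\{H(\mathbf k)\}/m-V_N(\mathbf p)\big|\le\Lambda\sqrt{K/m}.
$$

**Proof** For finite $N$, assign a cohort optimally and let $\tilde{\mathbf k}$ be the quotas induced on its first $m$ units. The restricted assignment is $\sigma_{\tilde{\mathbf k}}$. By exchangeability, $\mathbb E\{H(\tilde{\mathbf k})\}=mV_N(\mathbf p)$ and $\tilde{\mathbf k}$ is multivariate hypergeometric.

For $N=\infty$, apply $f_{\mathbf p}$ to the $m$ units. The result maximizes $\sum_i(S_{i,\sigma(i)}-\lambda_{\sigma(i)})$, so it is optimal for its own quotas $\tilde{\mathbf k}$. These are multinomial, and again $\mathbb E\{H(\tilde{\mathbf k})\}=mV_\infty(\mathbf p)$.

In both cases, $\tilde k_a$ has mean $mp_a$ and variance at most $mp_a$. Therefore,
$$
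\mathbb E\|\tilde{\mathbf k}-\mathbf k\|_1\le\sum_a\sqrt{mp_a}+K\le2\sqrt{Km},
$$
and Lemma 2 completes the proof. $\square$

We now prove Theorem 1. Since $\Pr(T_i=a)=n_e/(Kn)$, the expectation of $\hat\tau$ given all scores and potential outcomes is
$$
\bar\tau=\frac1{Gm}\sum_{i\le Gm}\Big\{Y_i(\hat\sigma(i))-\sum_ap_aY_i(a)\Big\}.
$$
This gives unbiasedness when $m=N$. Otherwise $m=n$, and Lemma 3 gives the bias bound.

Given the units, $\hat\tau$ has the form $\sum_ib_{i,\pi(i)}$ for a uniform random permutation $\pi$ of $n$ treatment slots. The variance of such a sum is at most $\sum_{i,j}b_{ij}^2/(n-1)$ (Hoeffding, 1951). We have $\sum_a(\mathbf 1\{a=\hat\sigma(i)\}-p_a)^2\le2$ and $Gm\ge n/2$. The conditional variance is thus at most
$$
\frac{Gm}{n-1}\cdot\frac{2n_e}K\Big(\frac{Kn}{n_eGm}\Big)^2\le\frac{8K}{n_e}.
$$

It remains to bound $\mathbb V(\bar\tau)$. Given the scores, the summands of $\bar\tau$ are independent and lie in $[-1,1]$. The conditional variance is at most $1/(Gm)\le2/n\le K/n_e$.

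The conditional mean is the average of $G$ independent copies of
$$
Z=\frac1m\Big\{H(\mathbf k)-\sum_{i\le m}\sum_ap_a\mu_{ia}\Big\}\in[-1,1].
$$
By Lemma 2, replacing one unit changes $Z$ by at most $2\Lambda/m$. The inequality of Efron and Stein (1981) gives $\mathbb V(Z)\le\min(1,2\Lambda^2/m)$. Hence $\mathbb V(Z)/G\le4\min(N,\Lambda^2)/n$. Adding the three contributions proves the theorem. $\square$

### A.2 Proof of Proposition 1

We construct a family of populations that will also be used for Theorem 2. Throughout, $\mathbf p=(1/K,\dots,1/K)$, and we omit it from the notation. Let $K\ge8$, let $J$ and $R$ be positive integers at most $K/8$, let $0<\alpha\le1/(JK)$, and let $\boldsymbol\theta\in[-1/K,1/K]^J$. The population $\mathcal P_{\boldsymbol\theta}$ consists of the following types.

| Type | Probability | $Y_i(a)$ |
|---|---|---|
| $A_j$, for $j\le J$ | $1/K+\theta_j$ | $0$ |
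| $A_j'$, for $j\le J$ | $1/K-\theta_j$ | $0$ |
| $B_j$, for $j\le J$ | $\alpha$ | $0$ |
| $Q_r$, for $r\le R$ | $1/K$ | $\mathbf 1\{a>J+r\}$ |
| $F$ | the remainder, at least $1/2$ | $0$ |

The value of the lottery does not depend on $\boldsymbol\theta$.

Treatments $1,\dots,K$ fill their quotas in turn from the remaining units, according to the following priority lists.

- The list of treatment $j\le J$ begins with $A_j,B_j,F$.
- The lists of treatments $J+1,\dots,J+R$ begin with $B_1,\dots,B_J,Q_1,\dots,Q_R$.
- All unspecified parts of the lists are completed in an arbitrary fixed order.

We next choose scores for which the optimal assignment reproduces this procedure. Order all pairs of a treatment and a type, first by treatment and then by priority. Let $\ell_0$ be the number of pairs. Give the $\ell$th pair the base score $3^{-\ell}$. Add to each $S_{ia}$ independent noise that is uniform on $[0,3^{-\ell_0}/(4K)]$, so that Assumption 4 holds.

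The procedure makes each entry of the treatment-by-type table of counts, in this order, as large as the margins allow. It thus yields the lexicographically largest feasible table. Suppose the optimal assignment had a different table. The first table minus the second has zero margins, and its first nonzero entry, in position $\ell$ say, is positive. This difference is a sum of simple alternating cycles that agree with it in sign, and one of these cycles contains position $\ell$.

Applying that cycle to the optimal assignment moves at most $K$ units. It raises the total base score by at least $3^{-\ell}-\sum_{\ell'>\ell}3^{-\ell'}\ge3^{-\ell_0}/2$, and it changes the total noise by at most $3^{-\ell_0}/4$. This contradicts optimality. The two tables therefore coincide, and so do the total outcomes.

**Lemma 4 (Value of the Priority Rule)** *In a cohort of size $N=Kq$, let $x_j$ and $y_j$ be the numbers of units of types $A_j$ and $B_j$, and let*
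$$
W=\sum_{j\le J}\min\{y_j,(x_j+y_j-q)_+\}.
$$
*For any random variable $w$ with values in $[0,q]$,*
$$
|NV_N-R\,\mathbb E(w)|\le R\,\mathbb E|W-w|+R\sqrt N+4.\tag{A1}
$$
*In particular, with $g(\theta)=\min\{\alpha,(\theta+\alpha)_+\}$,*
$$
\Big|V_N-R\sum_{j\le J}g(\theta_j)\Big|\le\frac{3RJ}{\sqrt{KN}}+\frac R{\sqrt N}+\frac4N.\tag{A2}
$$

**Proof** By Chebyshev's inequality, at least $N/4$ units have type $F$, except with probability at most $4/N$. On this event, each treatment $j\le J$ takes only units of types $A_j$, $B_j$, and $F$. It leaves $\min\{y_j,(x_j+y_j-q)_+\}$ units of type $B_j$.

The next $R$ treatments then each take $q$ units from a common queue. The queue starts with the $W$ leftover units, followed by the $z_1$ units of type $Q_1$, the $z_2$ units of type $Q_2$, and so on. A unit of type $Q_r$ has outcome one exactly when its position in the queue exceeds $rq$. The total outcome is therefore
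$$
\sum_{r\le R}\min\{z_r,\ (W+z_1+\dots+z_r-rq)_+\}.
$$
Both this expression and the true total always lie in $[0,N]$, so the exceptional event contributes at most $4$ in expectation.

The $r$th term differs from $\min(q,w)=w$ by at most
$$
|W-w|+|z_r-q|+|z_1+\dots+z_r-rq|.
$$
The last two terms are absolute deviations of binomial variables from their means, and each has expectation at most $\sqrt N/2$. This proves (A1).

For (A2), take $w=N\sum_jg(\theta_j)\le NJ\alpha\le q$, which is the value of $W$ at the mean counts. Each summand of $W$ is 1-Lipschitz in $x_j$ and in $y_j$. Hence $\mathbb E|W-w|\le J(\sqrt{2N/K}+\sqrt{N\alpha})\le3J\sqrt{N/K}$. $\square$

To prove Proposition 1, write $n=Kq$ with $q\ge K^2$. Take $J=R=\lfloor K/8\rfloor$, $\alpha=4/(K\sqrt q)$, and $\theta_j=-\alpha$ for all $j$. Since $g(-\alpha)=0$, letting $N\to\infty$ in (A2) and using Lemma 3 gives $V_\infty=0$. The bias of $\hat\tau$ thus equals $V_n$.

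Now consider a cohort of size $n$. The variable $\xi_j=x_j+y_j-q$ is a centered binomial variable with variance $v=q(1-1/K)$, and its fourth moment is at most $3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E\{(\xi_j)_+\}=\mathbb E|\xi_j|/2\ge\sqrt v/4$. Put $u=n\alpha=4\sqrt q$. Since $(\xi-u)_+\le\xi^2/(4u)$,
$$
\mathbb E\min\{u,(\xi_j)_+\}\ge\frac{\sqrt v}4-\frac{\sqrt q}{16}\ge\frac{\sqrt q}8.
$$
Apply (A1) with $w=\sum_j\min\{u,(\xi_j)_+\}\le q$. We have $\mathbb E|W-w|\le\sum_j\mathbb E|y_j-u|\le2Jq^{1/4}$, and so
$$
nV_n\ge R\big(J\sqrt q/8-2Jq^{1/4}-\sqrt{Kq}\big)-4\ge RJ\sqrt q/16
$$
for all sufficiently large $K$. Thus $V_n\ge cK/\sqrt q=cK^{3/2}/\sqrt n$. $\square$

### A.3 Proof of Theorem 2

For part (a), Theorem 1 and $K\le\min(N,K^2)$ bound the mean squared error by
$$
\frac{13\min(N,K^2)}n+\mathbf 1\{n<N\}\frac{K^3}n.
$$
If $n<N$, the condition on $n$ forces $n\ge56K^3/\epsilon^2$. In every case the bound is at most $\epsilon^2/4$, and Markov's inequality applies.

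For part (b), it suffices to consider finite $N=Kq$. Indeed, by Lemma 3, an $\epsilon$-precise estimator of $\tau_\infty$ is $2\epsilon$-precise for $\tau_N$ whenever $N\ge K^3/\epsilon^2$. We establish the two terms of the lower bound separately. All constants below are positive and absolute.

#### A.3.1 The First Term

For $0\le t\le1/6$, let $X$ have density $1+6t$ on $[0,1/6]$, density $1$ on $(1/6,5/6)$, and density $1-6t$ on $[5/6,1]$. Let $S_a=aX/K$. By the rearrangement inequality, the optimal assignment gives treatment 1 to the $q$ smallest values of $X$, treatment 2 to the next $q$, and so on.

Let $\mathcal H$ be the set of integers in $[K/3,2K/3]$, which has at least $K/5$ elements. For $h\in\mathcal H$, let $I_h=((h-\frac12)/K,\,h/K]\subset[1/6,2/3]$. Set $Y(a)=\mathbf 1\{a>h\}$ if $X\in I_h$ for some $h\in\mathcal H$, and $Y(a)=0$ otherwise. The value of the lottery does not depend on $t$.

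A unit at $x\in I_h$ has outcome one exactly when at least $hq$ of the other $N-1$ units lie below it. Each does so with probability $x+t$. With $U_h\sim\mathrm{Beta}(hq,N-hq)$ and $\delta=1/(2K)$, it follows that
$$
V_N=\sum_{h\in\mathcal H}\int_{I_h}\Pr(U_h\le x+t)\,dx,\qquad
\frac{d\tau_N}{dt}=\sum_{h\in\mathcal H}\Pr\Big(t-\delta<U_h-\frac hK\le t\Big).
$$

The variable $U_h$ has a log-concave density, mean $h/K$, and standard deviation between $1/(3\sqrt N)$ and $1/(2\sqrt N)$. Every log-concave density with mean zero and variance one is bounded below by an absolute constant on $[-1/9,1/9]$ (Lovász and Vempala, 2007, Theorem 5.14). Hence, the density of $U_h-h/K$ is at least $c_0\sqrt N$ on $[-\rho,\rho]$, where $\rho=1/(27\sqrt N)$.

Let $t_0=\max(\delta,\rho)/2\le1/8$. For $0\le t\le t_0$, the interval $(t-\delta,t]$ meets $[-\rho,\rho]$ in length at least $\min(\delta,\rho)/2$. Writing $\kappa=\min(K,\sqrt N)$, we obtain $d\tau_N/dt\ge c_1\kappa$ on $[0,t_0]$. We also have $t_0\ge c_2/\kappa$.

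If $\epsilon\le c_1c_2/3$, we may take $t=3\epsilon/(c_1\kappa)\le t_0$. The PAPEs at $0$ and $t$ then differ by at least $3\epsilon$. An $\epsilon$-precise estimator forces the total variation distance between the two laws of the data to be at least $1/2$.

The data are functions of $X_1,\dots,X_n$. The chi-squared divergence for one unit is $12t^2$, so the Kullback–Leibler divergence for the sample is at most $12nt^2$. Pinsker's inequality gives $12nt^2\ge1/2$, that is,
$$
n\ge c_3\min(N,K^2)/\epsilon^2.\tag{A3}
$$

#### A.3.2 The Second Term

Let $M=\min(N,K^3/\epsilon^2)$, and let $C_1$ be a sufficiently large constant. If $M\le C_1K^2/\epsilon^2$, then (A3) already gives $n\ge c_3M/C_1$. We may therefore assume that $M>C_1K^2/\epsilon^2$. This implies $K>C_1$ and $N>C_1K^2/\epsilon^2$.

We use the populations $\mathcal P_{\boldsymbol\theta}$ of Appendix A.2 with
$$
R=\Big\lfloor\frac K8\Big\rfloor,\qquad
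J=\Big\lceil\frac{\epsilon}{16}\sqrt{\frac MK}\,\Big\rceil,\qquad
\alpha=\frac{2^{12}}{\sqrt{KM}}.
$$
Put $L=\lceil\log_2K\rceil$, $\beta=4L\alpha$, and $\Delta=RJ\alpha$.

The number inside the ceiling that defines $J$ lies between $\sqrt{C_1K}/16$ and $K/16$. For large $C_1$ and $\epsilon\le1/512$, we therefore have
$$
512\le J\le\frac K8,\qquad
\frac{256\epsilon}K\le J\alpha\le\frac{512\epsilon}K\le\frac1K,\qquad
\beta\le\frac{2^{14}L}{\sqrt{C_1}\,K^{3/2}}\le\frac1K.
$$
In particular, $\Delta\ge16\epsilon$, and $\mathcal P_{\boldsymbol\theta}$ is defined for every $\boldsymbol\theta\in[-\beta,\beta]^J$.

Since $N\ge M$, the first error term in (A2) is at most $3\Delta/2^{12}$. The other two sum to at most $\epsilon/2\le\Delta/32$ for large $C_1$. Hence,
$$
\Big|V_N-R\sum_{j\le J}g(\theta_j)\Big|\le\frac\Delta{16}.\tag{A4}
$$

**Lemma 5 (Two Priors)** *There are probability measures $\nu_0$ and $\nu_1$ on $[-\beta,\beta]$ whose first $L$ moments agree and for which $\int g\,d\nu_1-\int g\,d\nu_0\ge\alpha/2$.*

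**Proof** Suppose a polynomial $P$ of degree at most $L$ satisfies $|P-g|\le\alpha/4$ on $[-\beta,\beta]$. Then $P(0)-P(-\alpha)\ge\alpha/2$, so $P'\ge1/2$ somewhere in $[-\alpha,0]$. On the other hand, $|P-\alpha/2|\le3\alpha/4$ on $[-\beta,\beta]$. Bernstein's inequality for polynomials gives, on $[-\alpha,0]$,
$$
|P'|\le\frac{3L\alpha/4}{\sqrt{\beta^2-\alpha^2}}\le\frac3{4\sqrt{15}}<\frac12,
$$
a contradiction.

Thus, the uniform distance from $g$ to these polynomials is at least $\alpha/4$. By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation norm one that annihilates them and integrates $g$ to at least $\alpha/4$. Since it annihilates constants, its positive and negative parts each have mass $1/2$. Take $\nu_1$ and $\nu_0$ to be twice these parts. $\square$

For $b\in\{0,1\}$, draw $\theta_1,\dots,\theta_J$ independently from $\nu_b$, and then draw $n$ units from $\mathcal P_{\boldsymbol\theta}$. Let $\mathbb P_b$ be the law of their types. The types determine the potential outcomes, and the noise in the scores does not depend on $\boldsymbol\theta$. Any estimator is therefore a randomized function of the types.

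We first show that a precise estimator separates $\mathbb P_0$ from $\mathbb P_1$. The two prior means of $R\sum_jg(\theta_j)$ differ by at least $\Delta/2$. Under either prior, its variance is at most $R^2J\alpha^2/4$. It is thus within $\Delta/16$ of its mean with probability at least $1-64/J\ge7/8$.

Now add the known value of the lottery to an $\epsilon$-precise estimator. By (A4) and $\epsilon\le\Delta/16$, the result is within $3\Delta/16<\Delta/4$ of the corresponding prior mean with probability at least $5/8$. Consequently,
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/4.\tag{A5}
$$

We next bound this distance from above. Merge $A_j$ and $A_j'$ into one class, and condition on the class of every unit. The law of these classes does not depend on $\boldsymbol\theta$. What remains, independently for each $j$, is a sequence of $n_j$ signs that distinguish $A_j$ from $A_j'$, where $n_j\sim\mathrm{Binomial}(n,2/K)$.

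Given $\theta_j$, these signs $\zeta_i$ are independent with mean $K\theta_j$. Their density with respect to fair signs is
$$
\prod_{i\le n_j}(1+K\theta_j\zeta_i)=\sum_{I\subseteq\{1,\dots,n_j\}}(K\theta_j)^{|I|}\prod_{i\in I}\zeta_i.
$$
The products on the right are orthonormal under fair signs. After averaging over the two priors, the coefficients agree for $|I|\le L$ and differ by at most $2(K\beta)^{|I|}$ otherwise. By the Cauchy–Schwarz inequality, the conditional total variation distance for class $j$ is at most
$$
\Big\{\sum_{l>L}\binom{n_j}l(K\beta)^{2l}\Big\}^{1/2}.
$$
For $l>L$, we have $\mathbb E\binom{n_j}l\le(2n/K)^l/l!\le\{2en/(KL)\}^l$. Summing over $j$ and applying Jensen's inequality gives
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le J\Big(\sum_{l>L}\omega^l\Big)^{1/2},\qquad
\omega=\frac{2enK\beta^2}L=\frac{2^{29}e\,nL}M.
$$
If $\omega\le1/4$, the right-hand side is at most $J2^{-L}\le J/K\le1/8$, contradicting (A5). Therefore $n>M/(2^{31}eL)\ge c_4M/\log K$. Together with (A3), this proves part (b). $\square$

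### A.4 Proof of Corollary 1

We use the following result of Xu (2026, Section 2), stated here for maximization. Let $\mathbf Z_1,\dots,\mathbf Z_K$ be independent copies of an integrable random vector $\mathbf Z\in\mathbb R^K$. Let $\mathcal T(\mathbf p)$ be the maximum of $\mathbb E(Z_\phi)$ over possibly randomized assignments $\phi$ with $\Pr(\phi=a)=p_a$. Then
$$
\mathbb E\Big(\max_\pi\sum_{i=1}^KZ_{i,\pi(i)}\Big)=K\,\mathbb E\{\mathcal T(\mathbf D)\},
$$
where the maximum is over permutations.

We apply this to $Z_a=S_a+tY(a)$ and take right derivatives at $t=0$. All difference quotients are bounded, so we may differentiate under the expectations. The maximizing permutation at $t=0$ is almost surely unique. Hence, the left-hand side has derivative $KV_K(1/K,\dots,1/K)$.

On the right-hand side, fix $\mathbf p$ and let $\phi_t$ attain the maximum $\mathcal T_t(\mathbf p)$. Since $f_{\mathbf p}$ attains $\mathcal T_0(\mathbf p)$,
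$$
V_\infty(\mathbf p)\le\frac{\mathcal T_t(\mathbf p)-\mathcal T_0(\mathbf p)}t\le\mathbb E\{Y(\phi_t)\}.
$$
The assignments $\phi_t$ and $f_{\mathbf p}$ have the same shares, so the optimality of $\phi_t$ also gives
$$
\mathbb E\Big\{\max_a(S_a-\lambda_a)-(S_{\phi_t}-\lambda_{\phi_t})\Big\}=\mathbb E(S_{f_{\mathbf p}}-S_{\phi_t})\le t.
$$
The maximizer of $S_a-\lambda_a$ is almost surely unique, and so $\Pr(\phi_t\ne f_{\mathbf p})\to0$ as $t\downarrow0$. The right derivative of $\mathcal T_t(\mathbf p)$ at zero is therefore $V_\infty(\mathbf p)$.

We conclude that $V_K(1/K,\dots,1/K)=\mathbb E\{V_\infty(\mathbf D)\}$. Subtracting the value of the lottery and using $\mathbb E(D_a)=1/K$ gives $\Gamma=\tau_K(1/K,\dots,1/K)$. The remaining claims follow from Theorem 1 and from (A3), whose proof uses only bounded scores. $\square$
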